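\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Optimal Domain Adaptation Is Computationally Hard,\\ Even for Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether multiple sources can be combined with target data in a way that is both statistically near-optimal and computationally efficient. Under the randomized exponential time hypothesis, the answer is negative. This holds even though the set of possible targets is convex, empirical risk minimization is tractable, and the learner may output any predictor.

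We consider two representative models. In the first, the learner knows all sources and their exact distances to the target in the integral probability metric. A constant number of target labels then suffices for small error, but a polynomial-time learner needs polynomially many to improve on the zero predictor. The second model is linear regression with sources that are close to the target in $\ell_1$ norm, where we prove an almost polynomial gap. We also show that no polynomial-time estimator is near-minimax for all convex constraints in the Gaussian sequence model, even for explicitly given polytopes. The main tool is an elementary construction of a polynomial-size polytope whose only long direction encodes the solution of a Boolean formula.
\end{abstract}

\section{Introduction}

A generalization bound for domain adaptation says how well one can predict on a target domain from source data, a few target labels, and a measure of the difference between the domains \citep{CKW08,BD10}. \citet{ZZY13} measured this difference by the integral probability metric. They bounded the error of weighted empirical risk minimization (ERM), and discussed the weights on the sources and on the target data that give the fastest convergence. The aim behind such results is to use the sources as well as possible, and weighted ERM is only one candidate for doing so.

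Knowledge of this kind often confines the target to a \emph{convex} set. One can then fit the data subject to all the knowledge by convex programming. It is natural to expect that some efficient method also comes close to the minimax risk. This is true for linear functionals \citep{Donoho94} and for several families of convex sets \citep{JN18,JN20,Neykov26}. The familiar gaps between statistical and computational efficiency arise from nonconvex constraints such as sparsity \citep{BR13,ZWJ14}.

This paper shows that the expectation is false. There are convex problems in which the sources make the target learnable from a constant number of labels, while they are almost worthless to every efficient learner.

\subsection{Overview of Main Results}

Our lower bounds rest on a worst-case assumption about 3SAT, and they place no restriction on the form of the output. There are three results.
\begin{itemize}
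\item \emph{Known discrepancies} (Theorem \ref{thm:ipm}). The minimax risk from $N_T$ target labels is at most $N_T^{-1/2}+o(1)$, but efficient learners have the trivial risk $1-o(1)$ even with $r^{c}$ labels. Here $O(r)$ labels suffice without any source. With quasi-polynomially many sources, $r^c$ improves to $r^{1-\gamma}$ for any $\gamma>0$.
\item \emph{Regression with $\ell_1$-close sources} (Theorem \ref{thm:reg}). In dimension $p$, the minimax risk is $O(1/N_T)+o(1)$, but efficient estimators have constant risk even with $p^{c/\ln\ln p}$ target samples.
\item \emph{General convex constraints} (Theorem \ref{thm:gauss}). Efficient estimators miss the minimax risk by a factor $\exp(c\sqrt{\ln p})$ on explicit polytopes. They miss it by a factor $p^c$ on symmetric convex bodies with polynomial-time linear optimization.
\end{itemize}

Each proof turns a formula into a tractable convex set that is small if the formula is unsatisfiable, and lies close to a line if it has a unique solution. Learning is one-dimensional once the line is known. On the other hand, a learner that needs few labels can be run on guessed labels, and it then reveals the line. The idea of encoding a solution by a code and guessing labels is due to \citet{BKST25}, who applied it to Boolean concept classes. The difficulty here is that a tractable convex set contains many fractional points that do not come from solutions, and all of them must lie close to the line.

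\subsection{Organization of the Paper}

Section \ref{sec:setup} describes the two models. Section \ref{sec:ipm} computes the integral probability metric in the first one, and Section \ref{sec:cx} states the complexity assumption. Sections \ref{sec:main}, \ref{sec:reg} and \ref{sec:gauss} present the three results. Section \ref{sec:prior} compares them with earlier work, and Section \ref{sec:end} concludes. The theorems are proved in the appendices.

\section{Problem Setup}\label{sec:setup}

An \emph{instance} is the description of a problem that is given to the learner, and its \emph{size} is its length in bits. The \emph{risk} of a learner on an instance is its largest expected loss over the targets that the instance allows. The \emph{minimax risk} $R^*$ is the infimum of the risk over all learners. A learner is \emph{efficient} if it is a randomized algorithm whose running time is polynomial in the size of the instance and the number of samples. Such a learner reads polynomially many bits of each real observation and outputs a rational vector.

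\subsection{Domain Adaptation with Known Discrepancies}\label{sec:model1}

Let $\mathcal X$ be a finite input space with a fully supported distribution $\mu$, which all domains share. Let $\mathcal G$ consist of all functions from $\mathcal X$ to $[-1,1]$, and let
\[
\mathcal F:=\{(x,y)\mapsto|g(x)-y|:\ g\in\mathcal G\}.
\]
The sources $S_1,\dots,S_K$ are distributions on $\mathcal X\times\{\pm1\}$ with marginal $\mu$. The target $T_g$ is the law of $(x,g(x))$ for $x\sim\mu$ and an unknown labeling function $g\in\mathcal G$.

An instance lists $\mu$, the sources, and numbers $\Delta_1,\dots,\Delta_K$, all as rationals. The learner therefore has unlimited source data. The allowed targets form the set
\begin{equation}\label{eq:Theta}
\Theta:=\{g\in\mathcal G:\ D_{\mathcal F}(S_k,T_g)\le\Delta_k\ \text{ for }1\le k\le K\},
\end{equation}
where $D_{\mathcal F}$ is the metric of Section \ref{sec:ipm}. The learner receives $N_T$ independent samples from $T_g$, outputs $\widehat g\in\mathcal G$, and suffers the loss $\E_\mu|\widehat g-g|$. The predictor $\widehat g=0$ has loss at most $1$.

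\subsection{Linear Regression with Multiple Sources}\label{sec:model2}

The second model uses the $\ell_1$ notion of closeness from high-dimensional transfer learning \citep{LCL22}. An instance consists of matrices $X_1,\dots,X_K$ with $p$ columns and a radius $h>0$. The parameters $\beta,\beta_1,\dots,\beta_K\in\R^p$ are arbitrary subject to
\begin{equation}\label{eq:l1}
\|\beta_k-\beta\|_1\le h\qquad(1\le k\le K).
\end{equation}
The learner observes $X_k\beta_k$ plus noise for each $k$. It also observes $N_T$ independent target samples $(x_i,y_i)$, where $x_i\sim N(0,I_p)$ and $y_i$ is $\langle x_i,\beta\rangle$ plus noise. All noise variables are independent $N(0,1)$. The loss is the excess target risk $\|\widehat\beta-\beta\|_2^2$.

\section{Integral Probability Metric}\label{sec:ipm}

As in \citet{ZZY13}, the difference between two domains is measured as follows.

\begin{definition}
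$D_{\mathcal F}(S,T):=\sup_{f\in\mathcal F}|\E^{(S)}f-\E^{(T)}f|$.
\end{definition}

In the model of Section \ref{sec:model1}, this quantity is an affine function of the target.

\begin{lemma}\label{lem:ipm}
If the source $S$ has conditional mean $s(x)=\E[y\,|\,x]$, then
\[
D_{\mathcal F}(S,T_g)=1-\E_\mu[sg].
\]
Hence $\Theta$ is a polytope. Moreover, given $\mu$ and a rational system of linear equations in $g$, one can compute in polynomial time an instance whose $\Theta$ is the set of solutions in $\mathcal G$. In that instance, $D_{\mathcal F}(S_k,T_g)=\Delta_k$ for all $k$ and all $g\in\Theta$.
\end{lemma}

\noindent{\it Proof.} By the triangle inequality, the risks of any $g'\in\mathcal G$ on $S$ and on $T_g$ differ by at most $\E^{(S)}|y-g(x)|$, with equality for $g'=g$. Also $|y-g(x)|=1-yg(x)$.

For an equation $\sum_xa(x)g(x)=b$, take a rational $\lambda>0$ with $|\lambda a/\mu|\le1$ and $|\lambda b|\le1$. Use two sources with conditional means $\pm\lambda a/\mu$ and radii $1\mp\lambda b$. Their two constraints together are equivalent to the equation. \done

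\section{Complexity Assumption}\label{sec:cx}

The \emph{randomized exponential time hypothesis} (rETH) says that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT on $v$ variables in time $O(2^{cv})$. Below, a \emph{formula} is a 3CNF with $n$ clauses in which every variable occurs. The isolation lemma of \citet{CIKP08}, followed by the sparsification lemma of \citet{IPZ01}, gives the next standard consequence.

\begin{lemma}\label{lem:eth}
Under rETH there is an $s_0>0$ such that no bounded-error randomized algorithm distinguishes unsatisfiable formulas from uniquely satisfiable ones in time $O(2^{s_0n})$.
\end{lemma}

Our hard families are indexed by the uniquely satisfiable formulas with $n$ large. For squared loss we use the following reduction.

\begin{lemma}\label{lem:red}
Suppose that from each formula one can compute an instance, a set $\mathcal C\subset\R^p$, and a law $Q$ of the data. Suppose that this computation, linear maximization over $\mathcal C$, and sampling from $Q$ take time $2^{o(n)}$, and that:
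\begin{itemize}
\item if the formula is unsatisfiable, every point of $\mathcal C$ has norm at most $1/4$;
\item if it is uniquely satisfiable, the instance allows a data law $P$ whose target vector $\theta^*$ lies in $\mathcal C$, with $\|\theta^*\|_2\ge1$ and $\mathrm{KL}(P\|Q)\le s_0n/10$.
\end{itemize}
Then, under rETH, every efficient estimator has risk greater than $1/2$ on the instances of infinitely many uniquely satisfiable formulas.
\end{lemma}

\noindent{\it Proof.} Suppose that some efficient estimator violates the conclusion. Run it, with its polynomial time limit, on data drawn from $Q$. Accept if its output satisfies $\widehat\theta\ne0$ and $\max_{\theta\in\mathcal C}\langle\widehat\theta,\theta\rangle\ge\|\widehat\theta\|_2/2$. An unsatisfiable formula is never accepted.

For a large uniquely satisfiable formula, the event $B=\{\|\widehat\theta-\theta^*\|_2^2\le3/4\}$ has $P(B)\ge1/3$. On $B$ we have $2\langle\widehat\theta,\theta^*\rangle\ge\|\widehat\theta\|_2^2+1/4\ge\|\widehat\theta\|_2$, so we accept. Data processing gives $\mathrm{KL}(P\|Q)\ge P(B)\ln(1/Q(B))-\ln2$, and thus $Q(B)\ge e^{-0.3s_0n}/8$. Repeating the test $O(e^{0.3s_0n})$ times contradicts Lemma \ref{lem:eth}. \done

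In all our reductions it is enough to sample the bits that the learner reads up to total variation error $2^{-n^2}$. We ignore this error.

\section{Learning Processes with Known Discrepancies}\label{sec:main}

This section presents the main result, which concerns the model of Section \ref{sec:model1}.

\begin{theorem}\label{thm:ipm}
Fix an integer $A\ge1$ and $\gamma\in(0,1)$. There are a constant $c>0$ and two infinite families of instances with the following properties. Each instance has an integer $r$ such that $r$ points of $\mathcal X$ carry mass at least $1-\epsilon$, where $\epsilon:=(\ln r)^{-A}$, and
\begin{equation}\label{eq:easy}
R^*\le N_T^{-1/2}+\epsilon\qquad\text{for every }N_T\ge1.
\end{equation}
Moreover, under rETH:
\begin{enumerate}
\item[(i)] The instances of the first family have size $r^{O(1)}$. Every efficient learner with $N_T\le r^c$ has risk greater than $1-\epsilon$ on infinitely many of them.
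\item[(ii)] The instances of the second family have size $\exp((\ln r)^{O(1)})$. Every efficient learner with $N_T\le r^{1-\gamma}$ has risk greater than $1-\epsilon$ on infinitely many of them.
\end{enumerate}
\end{theorem}

For comparison, consider the learner that ignores the sources, memorizes the target labels, and predicts $0$ elsewhere. Its risk is at most $r/N_T+\epsilon$. By \eqref{eq:easy}, the sources lower the number of labels needed for a fixed accuracy to a constant. By (ii), they lower it by at most a factor $O(r^{\gamma})$ for an efficient learner. In particular, the exponent in (ii) cannot exceed $1$.

The learner knows the sources and every value $D_{\mathcal F}(S_k,T_g)$ exactly, and ERM over $\Theta$ is a linear program. The lower bound covers this method, weighted ERM with any efficiently computed weights, and every other efficient rule. The proof is given in Appendix \ref{app:A}. It does not use the PCP theorem.

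\begin{remark}
Some complexity assumption is necessary. On the first family, an efficient learner with $N_T=O(1)$ and risk at most $1/2$ exists if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, our reduction takes time $2^{N_T}n^{O(1)}$, so one direction follows from \citet{VV86}. Conversely, the learner in \eqref{eq:easy} only needs the unique $\{\pm1\}$-valued member of $\Theta$, and finding it is an NP search problem.
\end{remark}

\section{Learning Processes of Regression with Multiple Sources}\label{sec:reg}

In Theorem \ref{thm:ipm} the domains share their inputs, and the sources are informative because their distances to the target are known precisely. The next result concerns the model of Section \ref{sec:model2}. Here all source parameters are very close to the target parameter, and the designs differ.

\begin{theorem}\label{thm:reg}
For every integer $A\ge1$ there are a constant $c>0$ and an infinite family of instances of size $p^{O(1)}$, with $h=1/p$, such that
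\[
R^*\le\frac{251}{N_T}+(\ln p)^{-A}\qquad\text{for every }N_T\ge1.
\]
Under rETH, every efficient estimator with $N_T\le p^{c/\ln\ln p}$ has risk greater than $1/2$ on infinitely many of these instances.
\end{theorem}

Here $R^*$ is the ordinary minimax risk over all parameters satisfying \eqref{eq:l1}, which form a symmetric convex set. Thus no efficient estimator is within a polylogarithmic factor of $R^*$ for all source designs, even if it is given a polylogarithmic factor more target samples. The lower bound already holds at a target with $\|\beta\|_2=1$. The proof is given in Appendix \ref{app:B}.

\section{Estimation under General Convex Constraints}\label{sec:gauss}

Suppose now that the sources have been summarized by an arbitrary convex set $\Theta\subset\R^p$. We observe $Y\sim N(\theta,\sigma^2I_p)$ with $\theta\in\Theta$ and $\sigma$ known, and the loss is $\|\widehat\theta-\theta\|_2^2$. The value $\sigma^2=1/N_T$ corresponds to $N_T$ observations with unit noise. \citet{Neykov23} determined $R^*$ up to constants for every convex $\Theta$. We show that this rate cannot be attained efficiently.

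\begin{theorem}\label{thm:gauss}
Assume rETH. In each of the following cases there are a constant $c>0$ and a family of instances $(\Theta,\sigma)$ of size $p^{O(1)}$ such that every efficient estimator has risk greater than $1/2$ on infinitely many of them.
\begin{enumerate}
\item[(i)] $\Theta$ is a polytope given by a list of inequalities, and $R^*\le\exp(-c\sqrt{\ln p})$.
\item[(ii)] $\Theta$ is a symmetric convex body with polynomial-time linear optimization, and $R^*\le p^{-c}$.
\item[(iii)] $\Theta$ is a body of the same kind as in (ii), $\sigma^2=1/(cp)$, and the minimax risk over $\Theta$ at every noise variance $v$ is at most $v+\delta^2$. Here $\delta\in(0,1/4]$ is any fixed rational, and $c$ depends on $\delta$.
\end{enumerate}
\end{theorem}

The estimator $\widehat\theta=Y$ has risk $p\sigma^2$, so (iii) is tight up to the value of $c$. A constant number of observations is enough, but an efficient estimator needs as many, up to a constant factor, as if there were no constraint. The proof is given in Appendix \ref{app:C}.

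\section{Prior Works}\label{sec:prior}

\citet{CKW08}, \citet{BD10} and \citet{ZZY13} proved upper bounds for selecting or weighting sources. The limits of multi-source learning were studied by \citet{HK22}, \citet{HX26} and \citet{CM26}. Their negative results are statistical, and come from not knowing how relevant each source is. In our models this information is given, and the obstacle is computation.

\citet{LCL22} obtained efficient, rate-optimal estimators for sparse regression with $\ell_1$-close sources under regularity conditions on the designs. Theorem \ref{thm:reg} shows that efficient near-optimal transfer under \eqref{eq:l1} is impossible for general designs.

For convex signal sets, \citet{JN18,JN20} seek estimates that are efficiently computable and provably near-minimax. They obtain them for ellitopes, spectratopes and some other sets. \citet{Neykov26} treats balls of symmetric norms. Least squares itself can be far from minimax \citep{Chatterjee14}. To our knowledge, it was not known whether some efficient estimator is near-minimax for every tractable convex set. Theorem \ref{thm:gauss} answers this question.

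Earlier computational lower bounds in statistics usually assume average-case hardness \citep{BR13} or restrict the output \citep{ZWJ14}. The closest work is \citet{BKST25}, which derives tradeoffs between time and samples for improper learning from worst-case hardness. Their Boolean classes are not convex, and even finding a consistent member is hard for them. In our problems this task is easy.

Maximizing quadratic functions and norms over polytopes is known to be hard to approximate \citep{BR95,Brieden02}. That is not sufficient here, since a polytope with many long directions has a large minimax risk. We need control of all its long directions. Our tools come from the study of probabilistically checkable proofs: tensor codes \citep{BFL91}, routing \citep{PS94}, plurality decoding \citep{RS96}, and signed combinations of local assignments \citep{DKRS03}.

\section{Conclusion}\label{sec:end}

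Convexity of the model and exact knowledge of the discrepancies do not make optimal domain adaptation tractable. Sources can reduce learning to a one-dimensional problem and still give almost no benefit to an efficient learner. The same obstruction rules out a general efficient minimax estimator under convex constraints.

Our instances are worst-case constructions, and the results do not say that adaptation is hard for typical sources. Three questions remain open:
\begin{itemize}
\item whether the bound $r^{1-\gamma}$ holds for instances of polynomial size;
\item whether the gaps in Theorems \ref{thm:reg} and \ref{thm:gauss}(i) can be made polynomial;
\item whether a gap remains if the sources may be preprocessed without a time limit.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:ipm}}\label{app:A}

We first encode a formula by local conditions on a polynomial. We then analyze the linear relaxation of these conditions and turn it into an instance.

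Throughout the appendices, $\F$ is a field whose order $q$ is a power of $4$. Identify $\F$ additively with $\{0,1\}^{\log_2q}$, and put $\chi_\omega(b):=(-1)^{\langle\omega,b\rangle}$. Two functions $z,W$ on $\F^m\times\F$ are \emph{associated} if $z(u,\omega)=\sum_bW(u,b)\chi_\omega(b)$. In that case
\begin{equation}\label{eq:pars}
W(u,b)=\E_\omega\,z(u,\omega)\chi_\omega(b),\qquad \E_{u,\omega}\,z(u,\omega)^2=\E_u\sum_bW(u,b)^2,
\end{equation}
where $u$ and $\omega$ are uniform. For $P:\F^m\to\F$, the function $z_P(u,\omega):=\chi_\omega(P(u))$ is associated with $\mathbf 1\{b=P(u)\}$.

\subsection{Encoding of the Formula}

\begin{lemma}\label{lem:route}
From a formula one can compute in polynomial time an integer $L$ with $\log_2n\le L\le\log_2n+O(\ln\ln n)$ and a system of constraints on arrays $a:\{0,1\}^L\to\{0,1\}$. Each constraint involves only points of one two-dimensional face. The solutions are in bijection with the satisfying assignments.
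\end{lemma}

\noindent{\it Proof.} Let $t=\lceil\log_2n\rceil+2$. Give the clauses disjoint two-dimensional faces of $\{0,1\}^t$, and give each occurrence of a variable its own point in the face of its clause. Fix a Hamiltonian path of $\{0,1\}^t$. Let $\pi$ be a permutation of $\{0,1\}^t$ that sends the occurrences of each variable to consecutive points of the path. By Bene\v s routing \citep{Benes65}, we can compute permutations with $\pi=\pi_{2t-1}\circ\dots\circ\pi_1$ such that each $\pi_j$ changes at most one coordinate of every point.

Let $e_0,\dots,e_{2t-1}$ be a simple path in the cube of dimension $\lceil\log_22t\rceil$, and work in the product of the two cubes. Impose the following constraints:
\begin{itemize}
\item $a(\cdot,e_0)$ satisfies the clauses and is zero at unused points;
\item $a(\pi_j(v),e_j)=a(v,e_{j-1})$ for all $v$ and $j$;
\item $a(\cdot,e_{2t-1})$ takes equal values at consecutive points of the Hamiltonian path that come from the same variable;
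\item $a$ is zero on all other layers.
\end{itemize}
These have the stated properties. \done

Let $d\ge2$ be a power of $2$ such that $m:=\lceil L/\log_2d\rceil\ge2$, and let $\tau\in(0,1)$ be rational. Take $q$ to be the least power of $4$ with
\begin{equation}\label{eq:eta}
\eta:=\frac dq\le\frac{\tau^3}{10^6m^5}.
\end{equation}
Pad the cube to dimension $m\log_2d$, requiring zeros at the new points. Group its coordinates to identify it with $H^m$, where $H\subset\F$ and $|H|=d$.

In this appendix, \emph{lines} and \emph{planes} are the subsets of $\F^m$ obtained by fixing all but one or two coordinates. A \emph{polynomial} on a line, on a plane or on $\F^m$ has degree less than $d$ in each free coordinate. Distinct polynomials agree on at most a fraction $\eta$ of a line and $2\eta$ of a plane.

For a plane $V$, let $\cA_V$ be the set of polynomials on $V$ that are $\{0,1\}$-valued on $V\cap H^m$ and satisfy every constraint whose points all lie in $V$. Call a polynomial $P$ on $\F^m$ \emph{valid} if $P|_V\in\cA_V$ for every plane $V$. Every constraint lies in a plane, and polynomials on $\F^m$ correspond to their values on $H^m$. Hence valid polynomials are in bijection with satisfying assignments.

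\begin{definition}
A function $W:\F^m\times\F\to[0,1]$ is \emph{feasible} if for every plane $V$ there is a probability distribution $\nu_V$ on $\cA_V$ such that
\begin{equation}\label{eq:feas}
W(u,b)=\nu_V\{C:\ C(u)=b\}\qquad(u\in V,\ b\in\F).
\end{equation}
\end{definition}

Every line lies in a plane. By restriction, \eqref{eq:feas} therefore also holds on each line $V$, for some distribution $\nu_V$ of polynomials on that line.

\subsection{Structure of the Relaxation}

The next result is the core of the proof. At most points, every large entry of a feasible function comes from a true solution.

\begin{theorem}\label{thm:struct}
Let $W$ be feasible. For all but a fraction $\tau$ of the points $u\in\F^m$, every $b$ with $W(u,b)\ge\tau$ equals $P(u)$ for some valid $P$.
\end{theorem}

We prove it by carrying a label $b$ along paths and showing that the result hardly depends on the path. Fix $W$ and put $\rho:=\tau/(16m)$. For a polynomial $C$ on a line or plane $V$, define
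\[
\wt(C):=\min_{u\in V}W(u,C(u))\ \ge\ \nu_V(C).
\]
Call $C$ \emph{heavy} if $\wt(C)\ge\tau/2$. Restrictions of heavy polynomials are heavy. Averaging \eqref{eq:feas} over $V$ gives $\wt(C)\le\nu_V(C)+2\eta$, so a heavy $C$ has $\nu_V(C)\ge\tau/4$. Thus $V$ has at most $4/\tau$ heavy polynomials. If $V$ is a plane, they all belong to $\cA_V$.

Call a point $u\in V$ \emph{good for $V$} if:
\begin{enumerate}
\item[(G1)] for every $b$ with $W(u,b)>0$, some polynomial $C$ on $V$ has $C(u)=b$ and $\wt(C)\ge W(u,b)-\rho$;
\item[(G2)] distinct heavy polynomials on $V$ take distinct values at $u$.
\end{enumerate}

\begin{lemma}\label{lem:good}
For every line or plane $V$, the fraction of its points that are not good for $V$ is at most $\zeta:=516m^2\eta/\tau^2$.
\end{lemma}

\noindent{\it Proof.} Let $\kappa(u):=\sum_{C\ne C'}\nu_V(C)\nu_V(C')\mathbf 1\{C(u)=C'(u)\}$. Its mean over $V$ is at most $2\eta$. Let $w=W(u,b)$, and let $w'$ be the largest $\nu_V(C)$ with $C(u)=b$. Then $\kappa(u)\ge w^2-ww'\ge(w-w')^2$. By Markov's inequality, (G1) fails on a fraction at most $2\eta/\rho^2$. There are at most $8/\tau^2$ pairs of heavy polynomials, so (G2) fails on a fraction at most $16\eta/\tau^2$. The sum is at most $\zeta$. \done

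A \emph{state} is a pair $(u,b)$, and its \emph{weight} is $W(u,b)$. A \emph{move} sets one specified coordinate of $u$ to a specified value, which gives a point $u'$. The move is defined if exactly one heavy polynomial $C$ on the line through $u$ in that direction has $C(u)=b$. The new state is then $(u',C(u'))$. Call the move \emph{good} if $u$ is good for that line. This property does not depend on $b$. Conditions (G1) and (G2) give two facts.
\begin{enumerate}
\item[(M1)] A good move from a state of weight at least $\tau/2+\rho$ is defined, and lowers the weight by at most $\rho$.
\item[(M2)] If $C$ is heavy on a line or plane $V$, a good move within $V$ takes $(u,C(u))$ to $(u',C(u'))$.
\end{enumerate}

Let $M_{u\to a}(b)$ be the label reached from $(u,b)$ by setting coordinates $1,\dots,m$ to $a_1,\dots,a_m$ in this order, if all these moves are defined. Below, an equality between labels includes the assertion that they are defined.

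A \emph{schedule} is an ordered list of moves in which each coordinate $i$ is either set once, to $a_i$, or set first to $v_i$ and later to $a_i$. The pattern of the list is fixed independently of the values of $u,v,a$.

\begin{lemma}\label{lem:path}
Fix a schedule and \emph{any} $a\in\F^m$, and let $u,v$ be independent and uniform. With probability at least $1-\tau/100$, the following holds. All moves of the schedule started at $u$ are good, and for every $b$ with $W(u,b)\ge3\tau/4$ the schedule takes $(u,b)$ to $(a,M_{u\to a}(b))$.
\end{lemma}

\noindent{\it Proof.} Sort the moves by coordinate, using at most $2m^2-m$ swaps of adjacent moves in different coordinates. Then merge each pair of moves in the same coordinate $i$ into the single move to $a_i$. This gives a chain of at most $2m^2+1$ schedules, the last of which defines $M_{u\to a}$.

Consider the event that every move of every schedule in the chain is good, and that each swapped pair starts at a point that is good for the plane of its two directions. Just before a move in direction $i$, the $i$-th coordinate is $u_i$ or $v_i$. It is therefore uniform and independent of the other coordinates. The same holds jointly for the two coordinates of a swapped pair. So in each case the starting point is uniform on the line or plane, conditionally on that line or plane. There are at most $2m(2m^2+1)+2m^2\le6m^3$ conditions. By Lemma \ref{lem:good} and \eqref{eq:eta}, the event fails with probability at most $6m^3\zeta\le\tau/100$.

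On this event, (M1) shows that all moves are defined and that all weights stay at least $3\tau/4-2m\rho\ge\tau/2+\rho$. Consider the state at which a swapped or merged pair starts. By (G1), it lies on a heavy polynomial $C$ on the relevant plane or line. By (M2), both versions of the pair follow $C$, so they end in the same state. Hence all schedules in the chain give the same result. \done

\noindent{\it Proof of Theorem \ref{thm:struct}.} Suppose that the exceptional points form a fraction greater than $\tau$.

\emph{Step 1: a base point.} Let $o,u,v$ be independent and uniform. Apply Lemma \ref{lem:path} to the schedule that goes from $o$ to $u$ and then to $v$. There is an exceptional point $o$ at which the conditional probability of failure is at most $0.01$. Fix it, together with a label $b_0$ such that $W(o,b_0)\ge\tau$ and $b_0\ne P(o)$ for every valid $P$. Put $f(u):=M_{o\to u}(b_0)$. Using (M1) for the weight, we obtain
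\begin{equation}\label{eq:base}
\Pr_{u,v}\big\{W(u,f(u))\ge3\tau/4\ \text{ and }\ M_{u\to v}(f(u))=f(v)\big\}\ge0.99.
\end{equation}

\emph{Step 2: a label at every point.} Fix $a\in\F^m$ and put $Y_a(u):=M_{u\to a}(f(u))$. Apply Lemma \ref{lem:path} to the schedule that goes from $u$ to $v$ and then to $a$. Together with \eqref{eq:base}, it gives $\Pr\{Y_a(u)=Y_a(v)\}\ge0.98$. Since $u$ and $v$ are independent, there is a value $G(a)$ with
\begin{equation}\label{eq:plur}
\Pr_u\{Y_a(u)=G(a)\}\ge0.98.
\end{equation}

\emph{Step 3: $G$ is valid.} Fix a plane $V$. Starting from $(u,f(u))$, set the $m-2$ fixed coordinates of $V$ in increasing order. This leads to a point $u_V$ that is uniform on $V$ and, if the moves are defined, to a label. Let $C_u$ be the heavy polynomial on $V$ that takes this label at $u_V$, provided there is exactly one.

For $a\in V$, complete the schedule by setting the two free coordinates to those of $a$. Suppose that $W(u,f(u))\ge3\tau/4$, that Lemma \ref{lem:path} succeeds for this schedule, and that $u_V$ is good for $V$. Each of these fails with probability at most $0.01$. When all three hold, $C_u$ exists by (M1), (G1) and (G2), and $Y_a(u)=C_u(a)$ by (M2). With \eqref{eq:plur}, this gives
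\begin{equation}\label{eq:plane}
\Pr_u\{C_u(a)=G(a)\}\ge0.95\qquad\text{for every }a\in V.
\end{equation}
By Markov's inequality, with probability at least $0.8$ the polynomial $C_u$ exists and agrees with $G$ on at least $3/4$ of $V$. Any two such polynomials agree on at least half of $V$, so they all equal a single heavy $C$. For each $a\in V$, the event $C_u=C$ meets the event in \eqref{eq:plane}, and thus $G(a)=C(a)$. Hence $G|_V=C\in\cA_V$ for every plane $V$. A function that has degree less than $d$ on every line is a polynomial on $\F^m$. So $G$ is valid.

\emph{Step 4: the contradiction.} By \eqref{eq:base}, and by \eqref{eq:plur} with $a=v$, we have $\Pr_v\{f(v)=G(v)\}\ge0.97$. But $b_0\ne G(o)$, because $G$ is valid. Follow the moves that define $f(v)$. If the current label differs from the value of $G$ and the next move is defined, its polynomial differs from the restriction of $G$ to that line. The new coordinate $v_i$ is uniform and independent of the past, so the new label agrees with $G$ with probability at most $\eta$. Therefore $\Pr_v\{f(v)=G(v)\}\le m\eta<0.97$. \done

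\begin{lemma}\label{lem:needle}
Let $z$ be associated with a feasible $W$. If the formula is unsatisfiable, then $\E z^2\le2\tau$. If it is uniquely satisfiable, with valid polynomial $P$, then $\E(z-\alpha z_P)^2\le3\tau$ for some $\alpha\in[0,1]$.
\end{lemma}

\noindent{\it Proof.} Each $W(u,\cdot)$ is a probability vector. Sum $W(u,b)^2$ over those $b$ that are not values at $u$ of valid polynomials. By Theorem \ref{thm:struct}, this sum has mean at most $2\tau$. With \eqref{eq:pars}, this proves the first claim.

For the second claim, put $\varphi(u):=W(u,P(u))$ and $\alpha:=\E\varphi$. On a line $V$, the function $\varphi-\nu_V(P|_V)$ takes values in $[0,1]$ and has mean at most $\eta$. So $\varphi$ has variance at most $\eta$ on every line. The Efron--Stein inequality gives $\mathrm{Var}\,\varphi\le m\eta\le\tau$, and we apply \eqref{eq:pars} again. \done

\subsection{Proof of Theorem \ref{thm:ipm}}\label{app:A3}

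\emph{The instance.} The input space has $r:=q^{m+1}$ main points $(u,\omega)\in\F^m\times\F$, each of mass $(1-\tau)/r$. It also has an auxiliary point $(V,C)$ for every plane $V$ and $C\in\cA_V$. The auxiliary points share the mass $\tau$ equally. Write $\nu_V(C):=(1+g(V,C))/2$, and apply Lemma \ref{lem:ipm} to the equations
\[
\sum_{C\in\cA_V}\nu_V(C)=1,\qquad g(u,\omega)=\sum_{C\in\cA_V}\nu_V(C)\chi_\omega(C(u)),
\]
taken over all planes $V$, all $u\in V$ and all $\omega\in\F$. The instance is computed in time $q^{O(m+d^2)}$.

For $g\in\Theta$, each $\nu_V$ is a probability distribution. So the restriction of $g$ to the main points is associated with a feasible function. If the formula is unsatisfiable, Lemma \ref{lem:needle} gives
\begin{equation}\label{eq:no}
\E_\mu g^2\le3\tau\qquad(g\in\Theta).
\end{equation}
If it is uniquely satisfiable, the point masses $\nu_V$ at $P|_V$ define a $\{\pm1\}$-valued $g^*\in\Theta$ that equals $z_P$ on the main points. In this case
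\begin{equation}\label{eq:yes}
\min_\alpha\E_\mu(g-\alpha g^*)^2\le7\tau\qquad(g\in\Theta).
\end{equation}

\emph{The parameters.} Take $\tau=L^{-(2A+1)}$. For (i), let $d$ be the least power of $2$ that is at least $L^{1/3}$. Then $m=O(L/\ln L)$ and $\ln q=O(\ln L)$, so $q^{O(m+d^2)}=n^{O(1)}$. Thus $n\le r\le n^{O(1)}$, and we choose $c$ with $r^c\le\sqrt n$.

For (ii), let $d$ be the least power of $2$ that is at least $L^{(6A+9)/\gamma}$. For large $n$ we have $q/d\le4\cdot10^6L^{6A+8}\le d^\gamma$. Since $d^{m+1}=n^{1+o(1)}$, it follows that $n\le r\le n^{1+\gamma+o(1)}$. Hence $r^{1-\gamma}=o(n)$, and the size is $\exp((\ln n)^{O(1)})$.

In both cases $\ln r=O(L)$, so $\sqrt{7\tau}\le\epsilon/2$ for large $n$.

\emph{The upper bound.} Output $\widehat\alpha g^*$, where $\widehat\alpha\in[-1,1]$ is the average of $g(x_i)g^*(x_i)$ over the target sample. The mean of $\widehat\alpha$ is the minimizer in \eqref{eq:yes}, and its variance is at most $1/N_T$. The risk is therefore at most $(7\tau+1/N_T)^{1/2}$, which gives \eqref{eq:easy}.

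\emph{The lower bound.} Suppose that an efficient learner with the stated number of labels has risk at most $1-\epsilon$ on all but finitely many instances of the family. Given a formula, build its instance and draw $N_T$ inputs from $\mu$. Label them with independent random signs, and run the learner with its time limit. Accept if some $g\in\Theta$ has $\E_\mu[\widehat gg]>\epsilon/2$. This test is a linear program.

By \eqref{eq:no} and the Cauchy--Schwarz inequality, an unsatisfiable formula is never accepted. For a uniquely satisfiable formula, the random signs equal the labels of $g^*$ with probability $2^{-N_T}$, whatever the inputs are. On true labels, $\E_\mu[\widehat gg^*]=1-\E_\mu|\widehat g-g^*|$ is at most $1$ and has mean at least $\epsilon$. It therefore exceeds $\epsilon/2$ with probability at least $\epsilon/2$. So $O(2^{N_T}/\epsilon)$ repetitions distinguish the two cases. Since $N_T=o(n)$, the total time is $2^{o(n)}$, which contradicts Lemma \ref{lem:eth}. \done

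\section{Proof of Theorem \ref{thm:reg}}\label{app:B}

The constraint \eqref{eq:l1} is symmetric, so we need a relaxation with signed local weights. We use polynomials of bounded total degree and the following weak form of the line-point test of \citet{HKSS24}, which strengthens that of \citet{AS03}.

\begin{theorem}[Line-point test]\label{thm:ldt}
There are absolute constants $C_0\ge1$ and $c_0\in(0,1]$ such that, for all $1\le d<q$ and all $f:\F^m\to\F$,
\[
\E_{a,b\in\F^m}\max_{\deg C\le d}\Pr_{t\in\F}\{f(a+tb)=C(t)\}\le C_0\Big(\frac dq+\max_{\deg P\le d}\Pr_u\{f(u)=P(u)\}\Big)^{c_0}.
\]
\end{theorem}

\subsection{A Signed Relaxation}

Set $m=d=\lceil\log_23n\rceil$, and assume that $\eta:=3d/q\le1/2$. Let $\mathcal P$ be the space of polynomials on $\F^m$ of total degree at most $d$. Its dimension is $\binom{2d}{d}\ge3n$. By Gaussian elimination, find a set $I\subset\F^m$ such that evaluation is a bijection from $\mathcal P$ to $\F^I$. Place the variables of the formula at distinct points of $I$.

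Each clause gives a constraint on a triple of points: their values are bits that satisfy the clause. Each unused point $u\in I$ gives a constraint on the triple $(u,u,u)$: the values are zero. Call $P\in\mathcal P$ \emph{valid} if it satisfies all these constraints. Valid polynomials are again in bijection with satisfying assignments.

Fix distinct $t_1,\dots,t_4\in\F$. We use two kinds of curves $\Gamma:\F\to\F^m$, each with a set $\cA_\Gamma$ of univariate polynomials.
\begin{itemize}
\item For all $a,b\in\F^m$, take the line $\Gamma(t)=a+tb$. Here $\cA_\Gamma$ consists of all polynomials of degree at most $d$.
\item For each constraint on $(u_1,u_2,u_3)$ and each $u_4\in\F^m$, take the curve of degree at most $3$ with $\Gamma(t_i)=u_i$. Here $\cA_\Gamma$ consists of the polynomials of degree at most $3d$ whose values at $t_1,t_2,t_3$ satisfy the constraint.
\end{itemize}
Let $Z$ be the set of $z:\F^m\times\F\to\R$ such that for every curve $\Gamma$ there is a $\nu_\Gamma\in\R^{\cA_\Gamma}$ with $\|\nu_\Gamma\|_1\le1$ and
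\[
\Big|z(\Gamma(t),\omega)-\sum_{C\in\cA_\Gamma}\nu_\Gamma(C)\chi_\omega(C(t))\Big|\le\eta/q\qquad(t,\omega\in\F).
\]
Maximizing a linear function over $Z$ is a linear program. Every $z\in Z$ has $|z|\le2$, and $z_P\in Z$ for every valid $P$.

\begin{lemma}\label{lem:signed}
Let $z\in Z$ and $\delta:=C_1\eta^{c_0/4}$, where $C_1$ is a large absolute constant. If the formula is unsatisfiable, then $\E z^2\le\delta$. If it is uniquely satisfiable, with valid polynomial $P^*$, then $\min_\alpha\E(z-\alpha z_{P^*})^2\le\delta$.
\end{lemma}

\noindent{\it Proof.} Let $W$ be associated with $z$. By \eqref{eq:pars},
\begin{equation}\label{eq:loc}
\sum_b\Big|W(\Gamma(t),b)-\sum_{C:\,C(t)=b}\nu_\Gamma(C)\Big|\le\eta.
\end{equation}
In particular, $\sum_b|W(u,b)|\le2$ for every $u$. Also, for every $f:\F^m\to\F$ and every curve,
\begin{equation}\label{eq:agr}
\E_t\big|W(\Gamma(t),f(\Gamma(t)))\big|\le\eta+\max_{C\in\cA_\Gamma}\Pr_t\{f(\Gamma(t))=C(t)\}.
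\end{equation}

Suppose that $P\in\mathcal P$ violates a constraint. On each curve of that constraint, $P\circ\Gamma$ has degree at most $3d$ and lies outside $\cA_\Gamma$. So the right side of \eqref{eq:agr} is at most $2\eta$ for $f=P$. If $u_4$ is uniform and $t\notin\{t_1,t_2,t_3\}$, then $\Gamma(t)$ is uniform. Since $3/q\le1/2$, we obtain
\begin{equation}\label{eq:inv}
\E_u|W(u,P(u))|\le4\eta\qquad\text{for every invalid }P\in\mathcal P.
\end{equation}

Put $\tau:=\eta^{c_0/4}$. At each $u$, list the labels $b$ with $|W(u,b)|\ge\tau$, omitting $P^*(u)$ if $P^*$ exists. There are at most $2/\tau$ of them. For $1\le j\le2/\tau$, let $f_j(u)$ be the $j$-th listed label. If the list is shorter, let $f_j(u)$ be the first coordinate of $u$ raised to the power $d+1$. This filler agrees with any member of $\mathcal P$ on a fraction at most $\eta$ of the points. By \eqref{eq:inv} and Markov's inequality, $f_j$ therefore agrees with each member of $\mathcal P$ on a fraction at most $5\eta/\tau$.

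Average \eqref{eq:agr} over all lines and apply Theorem \ref{thm:ldt}. This gives $\E_u|W(u,f_j(u))|\le\eta+C_0(6\eta/\tau)^{c_0}$. Consequently,
\[
\E_u\sum_{b\ne P^*(u)}W(u,b)^2\le2\tau+\frac4\tau\Big(\eta+C_0(6\eta/\tau)^{c_0}\Big)=O(\tau),
\]
where the sum runs over all $b$ in the unsatisfiable case. This proves the first claim.

For the second claim, let $\varphi(u):=W(u,P^*(u))$. On every line, \eqref{eq:loc} gives $\E_t|\varphi(\Gamma(t))-\nu_\Gamma(P^*\circ\Gamma)|\le2\eta$. Two distinct random parameters on a random line give independent uniform points $u,u'$. Hence $\E|\varphi(u)-\varphi(u')|\le4\eta$. Since $|\varphi|\le2$, we get $\mathrm{Var}\,\varphi\le8\eta$. Take $\alpha=\E\varphi$ and apply \eqref{eq:pars}. \done

\subsection{Proof of Theorem \ref{thm:reg}}

\emph{The instance.} Write $\beta=(\beta',\beta'')$. The block $\beta'$ is indexed by the $r=q^{m+1}$ points of $\F^m\times\F$. The block $\beta''$ is indexed by the univariate polynomials of degree at most $3d$. Thus $p=r+q^{3d+1}$, and $h=1/p$ satisfies $h\sqrt r\le\eta/q$. There is one source for each curve, and one further source indexed by $0$:
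\begin{align*}
(X_\Gamma\beta)_{t,\omega}&:=\lambda\Big(\sqrt r\,\beta'(\Gamma(t),\omega)-h^{-1}\sum_{C\in\cA_\Gamma}\beta''(C)\chi_\omega(C(t))\Big),\\
X_0\beta&:=\lambda h^{-1}\beta''.
\end{align*}
Here $\lambda:=2pN_S$, and $N_S=p^{O(1)}$ is the total number of rows.

Choose $q=(\ln n)^{O(1)}$ so that $\delta\le(\ln n)^{-(2A+1)}$. Then $\ln n\le\ln p=O(\ln n\ln\ln n)$. For large $n$ and small $c$, we have $25(\delta+h^2)\le(\ln p)^{-A}$ and $p^{c/\ln\ln p}\le\sqrt n$. For a uniquely satisfiable formula, put $\beta^*:=(z_{P^*}/\sqrt r,0)$, which is a unit vector.

\emph{The upper bound.} Fit $(\widetilde\beta,(\widetilde\beta_k)_k)$ to the source data by least squares subject to \eqref{eq:l1}. Put $D:=\beta-\widetilde\beta$ and $D_k:=\beta_k-\widetilde\beta_k$, so that $\|D_k-D\|_1\le2h$. Let $e:=\lambda^{-1}(\sum_k\|X_kD_k\|_2^2)^{1/2}$. Projection onto a closed convex set is a contraction, so $\E e^2\le N_S/\lambda^2$. Therefore $B:=4+2pe$ satisfies $\E B^2\le25$.

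Source $0$ gives $\|D_0''\|_1\le h\sqrt p\,e$. Hence $\|D''\|_1\le hB$, and $\|D_\Gamma''\|_1\le hB$ for every curve. Source $\Gamma$ gives
\[
\Big|\sqrt r\,D'(\Gamma(t),\omega)-h^{-1}\sum_{C\in\cA_\Gamma}D_\Gamma''(C)\chi_\omega(C(t))\Big|\le e+2h\sqrt r\le B\eta/q.
\]
Thus $\sqrt r\,D'/B\in Z$. With $\alpha:=\langle D,\beta^*\rangle$, Lemma \ref{lem:signed} and the bound $|z|\le2$ yield
\[
\|D-\alpha\beta^*\|_2^2\le B^2(\delta+h^2),\qquad\|D\|_2^2\le5B^2.
\]
Let $\widehat\alpha$ be the average of $\langle x_i,\beta^*\rangle(y_i-\langle x_i,\widetilde\beta\rangle)$ over the target sample. Given the source data, it has mean $\alpha$ and variance $(\|D\|_2^2+\alpha^2+1)/N_T\le(10B^2+1)/N_T$. The estimator $\widetilde\beta+\widehat\alpha\beta^*$ therefore has risk at most $25(\delta+h^2)+251/N_T$.

\emph{The lower bound.} Take $\beta=\beta_0=\beta^*$. Obtain $\beta_\Gamma$ from $\beta^*$ by adding $h$ at the coordinate indexed by $P^*\circ\Gamma$. These parameters satisfy \eqref{eq:l1}, and $X_k\beta_k=0$ for every source. Let $Q$ be the law of the data when all parameters are zero. The source data have the same law in both cases, so the divergence from $Q$ is $N_T/2=o(n)$. Apply Lemma \ref{lem:red} with $\mathcal C=\{(z/\sqrt r,0):z\in Z\}$. Its first condition holds by Lemma \ref{lem:signed}. \done

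\section{Proof of Theorem \ref{thm:gauss}}\label{app:C}

If all points of $\Theta$ are within distance $\delta$ of a line through the origin, then projecting $Y$ onto that line has risk at most $\sigma^2+\delta^2$. This gives the upper bounds. For the lower bounds we apply Lemma \ref{lem:red} with $\mathcal C=\Theta$ and $Q=N(0,\sigma^2I_p)$, for which the divergence is $\|\theta^*\|_2^2/(2\sigma^2)$.

\subsection{Polytopes}

Use the polytope of Appendix \ref{app:A3} with $d=2$ and $\tau=\sigma^2=1/\lceil\sqrt n\rceil$. Then $m=O(\ln n)$ and $q=n^{O(1)}$, so its dimension satisfies $\ln p=O(\ln^2n)$. Multiply the main coordinates by $r^{-1/2}$ and the auxiliary coordinates by $\tau/(2p)$, and call the result $\Theta$.

If the formula is unsatisfiable, Lemma \ref{lem:needle} shows that all squared norms in $\Theta$ are at most $3\tau$. If it is uniquely satisfiable, the image $\theta^*$ of $g^*$ has $1\le\|\theta^*\|_2^2\le2$, and every point of $\Theta$ is within squared distance $4\tau$ of its span. Thus $R^*\le5\tau\le\exp(-c\sqrt{\ln p})$, while the divergence is $O(\sqrt n)$. This proves (i).

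\subsection{Symmetric Convex Bodies}

We use the following result of \citet{GS00}. For every $\xi>0$ there is a code $E:\{0,1\}^{3n}\to\{\pm1\}^p$ with $p\le n\,(2/\xi)^{O(1)}$ such that two tasks take time $(n/\xi)^{O(1)}$. One is encoding. The other is listing all codewords within relative distance $1/2-\xi$ of a given word. Take $\xi=\delta^2/8$, pad assignments with zeros, and define
\[
\Theta:=\mathrm{conv}\Big(\{\theta:\|\theta\|_2\le\delta\}\cup\{\pm E(w)/\sqrt p:\ w\text{ satisfies the formula}\}\Big).
\]

To optimize in a unit direction $u$, it suffices to list all $w$ with $\langle\pm u,E(w)\rangle\ge\delta\sqrt p$ and to check which of them satisfy the formula. Consider the plus sign; the other is symmetric. The coordinates with $|u_i|>2/(\delta\sqrt p)$ contribute at most $\delta\sqrt p/2$ to the inner product. Set them to zero and multiply by $\delta\sqrt p/2$. This gives a vector $v\in[-1,1]^p$ with $\langle v,E(w)\rangle\ge\delta^2p/4$.

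The vector $v$ is the average of the sign vectors $(\mathrm{sign}(v_i-t))_i$ over $t\in[-1,1]$, and there are at most $p+1$ of these. One of them is within relative distance $1/2-\xi$ of $E(w)$. List decoding all of them therefore performs linear optimization over $\Theta$ in time $(n/\delta)^{O(1)}$.

If the formula is unsatisfiable, $\Theta$ is the ball of radius $\delta\le1/4$. If it has a unique solution $w$, then $\Theta$ lies within distance $\delta$ of the span of the unit vector $\theta^*=E(w)/\sqrt p\in\Theta$.

For (ii), take $\delta=\sigma=1/\lceil n^{1/4}\rceil$. Then $p=n^{O(1)}$ and $R^*\le2\delta^2\le p^{-c}$, while the divergence is $O(\sqrt n)$. For (iii), keep $\delta$ fixed. Then $p=O(n)$, and the divergence $cp/2$ is at most $s_0n/10$ for small $c$. \done

\end{document}
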